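# Efficient Power Management via Learning and Gradient Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the players of a monotone game can play its Nash equilibrium when each sees only a noisy version of her own payoff gradient. Zhou, Mertikopoulos, Moustakas, Bambos and Glynn proved almost sure convergence of online gradient descent, and later work found the optimal order of the error under strong monotonicity. We give a no-regret rule that attains the optimal limit law. It uses no messages, no constants of the game and a fixed number of stored vectors. It converges almost surely in every weighted monotone Lipschitz game, also under dependent or heavy-tailed noise. At a regular equilibrium, the profile *actually played* agrees to first order with the equilibrium that a central observer would compute from all the data. The constraint sets are arbitrary compact convex sets, and strict complementarity is not needed.

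For power control, the transmitted powers therefore match the optimal powers of the empirical mean channel up to $o_P(t^{-1/2})$, under the original i.i.d. assumptions. The gain in asymptotic variance over gradient descent with the best common step-size can be of order $\sqrt N$ for $N$ links. The rule makes rare probing moves, and we prove that some such excursions are unavoidable.

*Key words:* power management; monotone games; last-iterate convergence; asymptotic efficiency.

## 1. Introduction

A wireless transmitter has to choose its power from what its own receiver reports. The reports depend on the powers of all other links and on a channel that changes at random. The method of Foschini and Miljanic (1993) solves this problem for a static channel, but it keeps fluctuating when the channel does.

Zhou, Mertikopoulos, Moustakas, Bambos and Glynn (henceforth ZMMBG) removed the fluctuation by treating the links as players. Their Theorem 5 states that lazy online gradient descent (OGD) converges almost surely in every Lipschitz $\lambda$-monotone game, given conditionally unbiased gradients of bounded variance. Their Theorem 7 applies this to i.i.d. channels that are feasible on average. Both theorems concern the actions played, since these determine the quality of service.

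We ask how good those actions can be. An observer who recorded every channel gain in the network would average the records and solve the averaged problem. A link sees one number per round. We show that the links can nevertheless transmit, to first order, what this observer would prescribe.

### 1.1. Our Contributions and Related Work

1. **The optimal limit law for the actual play.** Theorem 1 first recovers the conclusion of ZMMBG's Theorem 5, for a different rule, without strict monotonicity, martingale noise or finite variance. Its main part then identifies the leading term of the error at a regular equilibrium. For an interior equilibrium with Jacobian $J$ and i.i.d. noise of covariance $\Sigma$, it gives
$$\sqrt t\,(X^t-x^*)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-\top}).$$
This is the Cramér–Rao limit for centralized procedures (Proposition 2).

   Earlier results for the actual play bound the order of the error. Under strong monotonicity, the journal version of ZMMBG obtains mean-square error $O(1/t)$, and Jordan et al. (2025) obtain $O(\log^3t/t)$ without knowing the modulus. Chandak et al. (2026b) treat heavy-tailed and long-range dependent noise. Slower worst-case rates are known for co-coercive and merely monotone games (Chandak et al. 2026a, Kim and Alacaoglu 2026).

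   The optimal covariance has been reached in three other ways.
   - *Averaging* (Polyak and Juditsky 1992) reaches it for a point that is not played. The constrained versions (Duchi and Ruan 2021, Davis et al. 2024) assume strict complementarity.
   - *Adaptive stochastic approximation* (Lai and Robbins 1979, Wei 1987) estimates and inverts the Jacobian, which requires a central agent.
   - *Recursive variance reduction* (Li et al. 2022) evaluates the same sample at two points, which players cannot do.

   To our knowledge, ours is the first uncoupled rule whose actual play attains this limit. It also reproduces the non-Gaussian limits of the sample-average solution (King and Rockafellar 1993) when strict complementarity fails.

2. **The need for probes.** Our players occasionally move a polylogarithmic factor farther than their typical error. Theorem 2 shows that no uncoupled rule can match the observer while keeping mean-square error $O(1/t)$ in every round.

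3. **Power control.** The regularity condition is automatic in feasible networks. Theorem 3 thus strengthens the guarantee that ZMMBG's Theorem 7 gives for their Variant A, using the same measurements and weaker channel assumptions.

Several ingredients are known. The update is that of Popov (1980), analyzed through an error bound as in Tseng (1995), with growing batches as in Iusem et al. (2017). Transporting old gradients by extrapolated queries is an idea of Arnold et al. (2019), and the inward shift that keeps queries feasible follows Bravo et al. (2018). What we add is a transport step that the players perform separately, in rare and privately chosen rounds, and the analysis showing that it tracks the observer.

## 2. Model, Background, Motivation

### 2.1. Setup

There are $N$ links. Link $i$ uses a power $p_i\in\mathcal P_i=[0,p_i^{\max}]$ and has a target signal-to-interference-and-noise ratio $r_i^*>0$. Let $\mathcal P=\prod_i\mathcal P_i$. For a channel $(G,\eta)$ with gains $G_{ij}\ge0$ and thermal noises $\eta_i\ge0$, put
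$$A_{ii}=G_{ii},\qquad A_{ij}=-r_i^*G_{ij}\ \ (j\ne i),\qquad b_i=r_i^*\eta_i .$$
The targets are met when $Ap\ge b$.

We call the channel *feasible* if all $G_{ii}>0$ and $W=I-\operatorname{diag}(G_{ii})^{-1}A$ has spectral radius below one. The least power vector meeting the targets is then $p^*=A^{-1}b$.

In round $t$ the channel is $(G^t,\eta^t)$ and the powers are $P^t$. Link $i$ observes only the $i$th entry of $b^t-A^tP^t$, as in ZMMBG's Variant A.

### 2.2. The Central Benchmark

Let $\bar A^t,\bar b^t$ be the averages over the first $t$ rounds, and let $\Pi$ denote projection. The observer computes a solution $\hat p^t$ of
$$p=\Pi_{\mathcal P}(p+\bar b^t-\bar A^tp).$$
If the averaged channel is feasible and its optimal power vector lies in $\mathcal P$, then $\hat p^t$ is that vector.

### 2.3. Motivation of the Paper

Tuning the common step-size of OGD does not close the gap to this benchmark. Take $r_i^*=G_{ii}=1$ and $G_{ij}=(1-N^{-1/2})/(N-1)$. Let the thermal noises be i.i.d. with unit variance, and let $p^*$ be interior. Then $A$ has one eigenvalue $N^{-1/2}$ and $N-1$ eigenvalues in $[1,2]$. The observer's total asymptotic variance is $\operatorname{tr}A^{-2}\le2N$.

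For OGD with step $c/t$, the central limit theorem of Fabian (1968) requires $c>\sqrt N/2$. It gives variance $c^2/(2ca-1)$ along an eigenvector with eigenvalue $a$. The total is therefore at least $(N-1)\sqrt N/8$.

## 3. Power Control via Gradient Transport

We state the rule for a general player $i$. Her action set $\mathcal X_i$ is a compact convex subset of a Euclidean space and contains a ball with center $c_i$ and radius $\varrho_i>0$. (Otherwise, pass to its affine hull.) Write $|\cdot|$ for the Euclidean norm and $\Pi_i$ for projection onto $\mathcal X_i$. Let $\operatorname{clip}_\epsilon$ be projection onto the ball of radius $\epsilon$ about zero. For power control, $\mathcal X_i=\mathcal P_i$.

Time is divided into blocks $k=1,2,\dots$, with
$$n_k=\lceil e^{\sqrt k}\rceil,\quad m_k=k^2n_k,\quad M_k=\sum_{j\le k}m_j,\quad \alpha_k=k^{-1/10},\quad \epsilon_k=e^{-k^{1/4}} .$$

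**Algorithm 1 (Gradient Transport).** Player $i$ starts from any $Y_i^1\in\mathcal X_i$ and $V_i^0=0$. In block $k$ she proceeds as follows.

1. Play $Z_i^k=\Pi_i(Y_i^k+\alpha_kV_i^{k-1})$ for $m_k$ rounds, called the *steady window*. Let $g_i^k$ be the mean feedback in this window.
2. Update $\bar Z_i^k=M_k^{-1}\sum_{j\le k}m_jZ_i^j$ and $\bar g_i^k=M_k^{-1}\sum_{j\le k}m_jg_i^j$.
3. Put $\Delta_i^k=Z_i^k-\bar Z_i^k$ and $h=k^2|\Delta_i^k|/\varrho_i$. If $h\le1/k$, set
$$Q_i^\pm=Z_i^k+h(c_i-Z_i^k)\pm k^2\Delta_i^k .$$
Otherwise set $Q_i^\pm=Z_i^k$.
4. For each sign in turn, spend $k$ *probing windows* of $n_k$ rounds. Play $Q_i^\pm$ in one window chosen uniformly at random, and $Z_i^k$ in the others. Let $\Gamma_i^\pm$ be the total feedback over these $kn_k$ rounds.
5. Set
$$T_i^k=\bar g_i^k+\frac{\Gamma_i^+-\Gamma_i^-}{2k^2n_k},\qquad V_i^k=g_i^k+\operatorname{clip}_{\epsilon_k}(T_i^k-g_i^k),\qquad Y_i^{k+1}=\Pi_i(Y_i^k+\alpha_kV_i^k).$$

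**Remark 1.** The average $\bar g^k$ has very little noise, but it estimates the gradient at $\bar Z^k$. Moving it to $Z^k$ requires the product of the Jacobian with $\Delta^k$. Step 4 lets the network compute this product, magnified by $k^2$. First-order responses add up, so the players need not probe simultaneously. The clip protects the update when the linear approximation is poor.

The probes are feasible, since a nontrivial $Q_i^\pm$ equals $(1-h)Z_i^k+hx$ for a point $x$ of the inscribed ball. In particular,
$$|Q_i^\pm-Z_i^k|\le C\min\{1/k,\ k^2|\Delta_i^k|\}.\tag{1}$$
Here and below, $C$ is a constant independent of $k$ and $t$.

## 4. Learning with Gradient Transport in Continuous Games

### 4.1. Monotone Games and Regular Equilibria

Player $i$ has a payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i$, with gradient $v_i=\nabla_{x_i}u_i$. For weights $\lambda_i>0$, which the players need not know, put
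$$\langle x,y\rangle=\sum_i\lambda_i\,x_i\cdot y_i,\qquad \|x\|^2=\langle x,x\rangle .$$
The map $\Pi=(\Pi_i)_i$ is the projection onto $\mathcal X$ in this norm.

Throughout, $v$ is $\ell$-Lipschitz and the game is *weakly $\lambda$-monotone*:
$$\langle v(x)-v(y),x-y\rangle\le0\qquad\text{for all }x,y\in\mathcal X .$$
ZMMBG require strict inequality for $x\ne y$. In either case $u_i$ is concave in $x_i$.

Let $S(\theta)$ be the set of Nash equilibria of the game with payoffs $u_i(x)+\theta_i\cdot x_i$. For any $\alpha>0$,
$$x\in S(\theta)\iff\langle v(x)+\theta,y-x\rangle\le0\ \ \forall y\in\mathcal X\iff x=\Pi\big(x+\alpha(v(x)+\theta)\big).$$
The sets $S(\theta)$ are nonempty and convex, and $S$ has a closed graph.

**Definition 1.** The game is *regular* if both of the following hold.

- (R1) Near $\theta=0$, $S(\theta)$ is a single point $\phi(\theta)$, and $\phi$ is Lipschitz.
- (R2) With $x^*=\phi(0)$, there are a matrix $J$ and $\beta>0$ such that, on $\mathcal X$,
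$$\|v(x)-v(x^*)-J(x-x^*)\|\le C\|x-x^*\|^{1+\beta}.$$

Condition (R1) is the form of strong regularity (Robinson 1980) that we need. Since $\mathcal X$ is bounded, it yields $\rho,\kappa>0$ such that
$$\|x-\phi(\theta)\|\le\kappa\|\theta'-\theta\|\qquad\text{whenever }\|\theta\|\le\rho\text{ and }x\in S(\theta').\tag{2}$$

**Remark 2.** Suppose $v$ is $C^2$ near an equilibrium $x^*$. The game is regular if $\langle Jz,z\rangle<0$ for all $z\ne0$, whatever the action sets. It is also regular if $x^*$ is interior and $J$ is invertible. Local strong monotonicity, or the inverse function theorem, gives local uniqueness and Lipschitz dependence. Convexity of $S(0)$ and closedness of the graph then exclude distant equilibria for small $\theta$.

### 4.2. Imperfect Information

Fix an equilibrium $x^*$. When $X^t$ is played, player $i$ observes the $i$th block of
$$\tilde v^t=v(X^t)+\xi^t+\chi^t(X^t).$$
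The random vectors $\xi^t$ may depend on the play. The random maps $\chi^t$ allow for dependent multiplicative noise. We write $\|\cdot\|_q$ for the $L^q$ norm.

**Assumption 1.** There are $q>1$, $H\in[\frac12,1)$ and $\sigma$ with the following property. For every deterministic interval $I$ of rounds, there is a random variable $B_I\ge0$ such that
$$\Big\|\sum_{t\in I}\chi^t(x)\Big\|\le B_I\|x-x^*\|\quad\forall x\in\mathcal X,\qquad \Big\|\sum_{t\in I}\xi^t\Big\|_q+\|B_I\|_q\le\sigma|I|^H .$$

The players do not know $q$, $H$ or $\sigma$. With $\chi=0$, the assumption covers:

- martingale differences of bounded variance, as in ZMMBG, with $q=2$ and $H=1/2$;
- martingale differences bounded in $L^q$, with $H=\max\{1/2,1/q\}$, by Burkholder's inequality;
- centered stationary noise with covariances $O(n^{2H-2})$ at lag $n$, with $q=2$ and $H>1/2$.

Let $\bar\xi^t=t^{-1}\sum_{s\le t}\xi^s$. The *empirical equilibrium* $\hat x^t$ is any measurable choice from $S(\bar\xi^t)$. For additive noise, it is exactly an equilibrium of the average of the $t$ realized games.

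### 4.3. An Energy Function

Define
$$E_k(x)=\Big(\|Y^{k+1}-x\|^2+\tfrac12\|Y^{k+1}-Z^k\|^2\Big)^{1/2},\qquad e_k(\theta)=\|V^k-v(Z^k)-\theta\| .$$
The function $E_k$ is 1-Lipschitz, and $\|Z^k-x\|\le2E_k(x)$. The following lemma holds along every sample path.

**Lemma 1.** *Let $k\ge2$ satisfy $\alpha_k\ell\le1/20$. For any $\theta$, put*
$$z^+=\Pi\big(Y^k+\alpha_k(v(Z^{k-1})+\theta)\big),\qquad \delta_k=\|Y^k-z^+\|+\|Y^k-Z^{k-1}\| .$$

1. *We have $z^+\in S(\theta')$ for some $\theta'$ with $\|\theta'-\theta\|\le2\delta_k/\alpha_k$.*
2. *For $x\in S(\theta)$,*
$$E_k(x)\le\big(E_{k-1}(x)^2-\delta_k^2/5\big)^{1/2}+3\big(e_{k-1}(\theta)+e_k(\theta)\big).$$
3. *If (R1) holds and $\|\theta\|\le\rho$, then, with $c=1/(10(1+2\kappa)^2)$,*
$$E_k(\phi(\theta))\le(1-c\alpha_k^2)E_{k-1}(\phi(\theta))+3\big(e_{k-1}(\theta)+e_k(\theta)\big).$$

### 4.4. Convergence and Efficiency

Let $k(t)$ be the block containing round $t$.

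**Theorem 1.** *Suppose all players follow Algorithm 1 and Assumption 1 holds.*

1. *The play $X^t$ converges almost surely to a Nash equilibrium.*
2. *If the game is regular, then $\|X^t-x^*\|=O(t^{H-1}\log^{22}t)$, almost surely and in $L^q$.*
3. *If the game is regular, then for every $q'\in[1,q)$,*
$$\|Z^{k(t)}-\hat x^t\|_{q'}=O\big(t^{H-1}(\log t)^{-1/10}\big),\qquad \mathbf P\big(X^t\ne Z^{k(t)}\big)=O\big((\log t)^{-2}\big).$$
*In particular,*
$$X^t=\hat x^t+o_P(t^{H-1}).\tag{3}$$

**Remark 3.** The proof, in Appendix B, has five steps.

1. Clipping makes the gradient errors summable, which gives part 1.
2. The transport step is exact for affine fields when all players probe, so its remaining error is superlinear in the distance to $x^*$.
3. Clipping turns that error into a small linear one, which gives part 2.
4. It follows that $V^k$ is the gradient of the empirical game, up to lower-order terms.
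5. The energy contracts faster than the empirical equilibrium moves, which gives part 3.

**Corollary 1.** *In the regular case of Theorem 1, suppose that $t^{1-H}\bar\xi^t\Rightarrow\zeta$ and that $\phi$ has directional derivatives at $0$. Then*
$$t^{1-H}(X^t-x^*)\Rightarrow\phi'(0;\zeta).$$
*If $x^*$ is interior, the derivatives exist and the limit is $-J^{-1}\zeta$. If $q>2$, second moments also converge along the steady rounds, which have density one.*

*Proof.* Since $\phi$ is Lipschitz, $(\phi(\tau w_\tau)-x^*)/\tau\to\phi'(0;w)$ whenever $\tau\downarrow0$ and $w_\tau\to w$. The extended continuous mapping theorem and (3) give the limit.

In the interior case $v(\phi(\theta))=-\theta$ for small $\theta$. Hence $J(\phi(\theta)-x^*)=-\theta+o(\|\theta\|)$, so $J$ is invertible and $\phi'(0)=-J^{-1}$.

Finally, $t^{1-H}(\hat x^t-x^*)$ is bounded in $L^q$ by (2). If $q>2$, uniform integrability and part 3 with $q'=2$ give the second moments. ∎

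The rule retains the no-regret property (Appendix C).

**Proposition 1.** *Let player $i$ follow Algorithm 1 while the others play arbitrarily. Suppose $\mathbf E|\sum_{t\in I}(\tilde v_i^t-v_i(X^t))|\le\sigma|I|^H$ for all intervals $I$, where $H<1$. Then, almost surely,*
$$\limsup_{t\to\infty}\frac1t\max_{x_i\in\mathcal X_i}\sum_{s\le t}\big[u_i(x_i,X^s_{-i})-u_i(X^s)\big]\le0 .$$

### 4.5. Optimality and the Need for Probes

**Proposition 2.** *Let the game be regular, with $\phi$ differentiable at $0$. Under $\mathbf P_\theta$, let the feedback be $v(X^t)+\theta+\xi^t$, where the $\xi^t$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma$ is nonsingular. Let $f\ge0$ be bounded, continuous, even and quasiconvex. Every rule, even a centralized one that knows $v$, satisfies*
$$\sup_{F\text{ finite}}\ \liminf_{t\to\infty}\ \max_{h\in F}\ \mathbf E_{h/\sqrt t}\,f\Big(\sqrt t\big(X^t-\phi(h/\sqrt t)\big)\Big)\ \ge\ \mathbf Ef\big(\phi'(0)\xi^1\big).$$
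*Algorithm 1 attains equality.*

*Proof.* The action $X^t$ is a randomized function of the i.i.d. sample $O^s=\theta+\xi^s$, $s\le t$. The inequality is therefore the Hájek–Le Cam local asymptotic minimax bound for estimating $\phi(\theta)$ in a Gaussian location model (van der Vaart 1998, Theorem 8.11).

Let $\bar O^t$ be the sample mean. By (3), $X^t-\phi(\bar O^t)=o_P(t^{-1/2})$ under $\mathbf P_0$. By contiguity the same holds under $\mathbf P_{h/\sqrt t}$. The delta method now gives equality. ∎

A rule is *uncoupled* if each player's action depends only on her own past feedback and on a random seed. The seed is independent of the noise and may be shared. The next theorem, proved in Appendix D, shows that the logarithmic factor in part 2 of Theorem 1 cannot be replaced by a constant in mean square.

**Theorem 2.** *Consider the regular game on $[-1,1]^2$ with $u_1=-x_1^2/2$ and $u_2=-(x_2-x_1)^2/2$, with independent standard Gaussian gradient noise. Every uncoupled rule with $X^t=\hat x^t+o_P(t^{-1/2})$ satisfies*
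$$\limsup_{t\to\infty}\,t\,\mathbf E\|X^t-x^*\|^2=\infty .$$

## 5. Theoretical Guarantees of Gradient Transport Power Control

### 5.1. The Designed Game

We use ZMMBG's payoffs $u_i(p)=-(Ap-b)_i^2/(2G_{ii})$, for which $v(p)=b-Ap$.

**Lemma 2.** *If the channel is feasible, there are weights $\lambda$ and $\mu>0$ with $\langle Az,z\rangle\ge\mu\|z\|^2$ for all $z$. The game is then regular, and $\phi$ is globally defined and $1/\mu$-Lipschitz.*

*Proof.* This is the classical diagonal stability of M-matrices (Berman and Plemmons 1994). By the Neumann series, $a=A^{-1}\mathbf 1$ and $a'=A^{-\top}\mathbf 1$ are positive. Put $\lambda_i=a_i'/a_i$, $\Lambda=\operatorname{diag}\lambda$ and $D=\Lambda A+A^\top\Lambda$.

The symmetric matrix $D$ has nonpositive off-diagonal entries, and $Da=\Lambda\mathbf 1+\mathbf 1>0$. So $\operatorname{diag}(a)D\operatorname{diag}(a)$ is strictly diagonally dominant with positive diagonal. Thus $D$ is positive definite.

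For $p\in S(\theta)$ and $p'\in S(\theta')$, adding the two equilibrium inequalities gives $\mu\|p-p'\|^2\le\langle\theta-\theta',p-p'\rangle$. This proves (R1) and the Lipschitz bound. Condition (R2) holds with $J=-A$. ∎

The weights $1/G_{ii}$ in Lemma 3 of the ZMMBG manuscript do not always suffice. For $W_{12}=4$ and $W_{21}=1/8$, the channel is feasible but $2I-W-W^\top$ is indefinite.

### 5.2. Stability and Efficiency

**Theorem 3.** *Let $(G,\eta)$ be feasible, with $p^*\in\mathcal P$. Suppose that, for some $q>1$ and $H\in[\frac12,1)$,*
$$\Big\|\sum_{t\in I}(G^t-G,\ \eta^t-\eta)\Big\|_q\le\sigma|I|^H\qquad\text{for all intervals }I.$$
*If the links run Algorithm 1, then:*

1. *$\|P^t-p^*\|=O(t^{H-1}\log^{22}t)$ almost surely.*
2. *$P^t=\hat p^t+o_P(t^{H-1})$.*
3. *For i.i.d. channels with mean $(G,\eta)$ and finite variances, the hypothesis holds with $H=1/2$, and*
$$\sqrt t\,(P^t-p^*)\Rightarrow z(\zeta),\qquad \zeta\sim\mathcal N(0,\Sigma),\quad \Sigma=\operatorname{Cov}(b^1-A^1p^*).$$
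*Here $\mathcal K$ is the tangent cone of $\mathcal P$ at $p^*$, and $z(w)$ is the unique $z\in\mathcal K$ with $\langle w-Az,z'-z\rangle\le0$ for all $z'\in\mathcal K$. If $p^*$ is interior, the limit is $\mathcal N(0,A^{-1}\Sigma A^{-\top})$.*

*Proof.* Assumption 1 holds with
$$\xi^t=b^t-A^tp^*,\qquad \chi^t(p)=-(A^t-A)(p-p^*).$$
Lemma 2 and Theorem 1 give the first claim.

Next, $\hat p^t=\phi\big(\bar\xi^t-(\bar A^t-A)(\hat p^t-p^*)\big)$. Since $\mathcal P$ is bounded and $\phi$ is Lipschitz, $\hat p^t-p^*=O_P(t^{H-1})$. Substituting this back gives $\hat p^t-\phi(\bar\xi^t)=O_P(t^{2H-2})$. The second claim follows from (3).

For the third claim, $z(w)$ exists and is unique by strong monotonicity. We have $v(p^*)=0$ and $\mathcal P\subseteq p^*+\mathcal K$, and the two sets coincide near $p^*$. Hence $\phi(\tau w)=p^*+\tau z(w)$ for small $\tau>0$. Apply the central limit theorem and Corollary 1. ∎

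## 6. Conclusion

At a regular equilibrium, players who see only their own feedback can play with the same limit law as an observer who sees everything. The price is an occasional larger move, and some such price is necessary.

The result is asymptotic and uses a common clock. We chose the schedule so that one rule serves all noise exponents. As a consequence, the remainder in (3) is only logarithmically smaller than the leading term, and we prove only sublinear regret. Useful finite-time bounds, and an analogue of (3) at irregular equilibria, remain open.

## References

Arnold, S., P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. 2019. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*.

Berman, A., R. Plemmons. 1994. *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Bravo, M., D. Leslie, P. Mertikopoulos. 2018. Bandit learning in concave N-person games. *NeurIPS*.

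Chandak, S., R. Tamizholi, N. Bambos. 2026a. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065.

Chandak, S., A. Yadav, A. Ozgur, N. Bambos. 2026b. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648.

Davis, D., D. Drusvyatskiy, L. Jiang. 2024. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.* **52**.

Duchi, J., F. Ruan. 2021. Asymptotic optimality in stochastic optimization. *Ann. Statist.* **49**.

Fabian, V. 1968. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39**.

Foschini, G., Z. Miljanic. 1993. A simple distributed autonomous power control algorithm and its convergence. *IEEE Trans. Veh. Technol.* **42**.

Iusem, A., A. Jofré, R. Oliveira, P. Thompson. 2017. Extragradient method with variance reduction for stochastic variational inequalities. *SIAM J. Optim.* **27**.

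Jordan, M., T. Lin, Z. Zhou. 2025. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. *Oper. Res.* **73**.

Kim, J.-H., A. Alacaoglu. 2026. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.

King, A., R. T. Rockafellar. 1993. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.* **18**.

Lai, T. L., H. Robbins. 1979. Adaptive design and stochastic approximation. *Ann. Statist.* **7**.

Li, C. J., W. Mou, M. Wainwright, M. Jordan. 2022. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*.

Polyak, B., A. Juditsky. 1992. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**.

Popov, L. 1980. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **28**.

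Robinson, S. 1980. Strongly regular generalized equations. *Math. Oper. Res.* **5**.

Tseng, P. 1995. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* **60**.

van der Vaart, A. 1998. *Asymptotic Statistics*. Cambridge University Press.

Wei, C. Z. 1987. Multivariate adaptive stochastic approximation. *Ann. Statist.* **15**.

Zhou, Z., P. Mertikopoulos, A. Moustakas, N. Bambos, P. Glynn. Robust power management via learning and game design. Manuscript, whose theorem numbers we use. Journal version: *Oper. Res.* **69** (2021) 331–345.

## Appendix. Proofs Deferred from Section 4

### A. Proof of Lemma 1

Write $y=Y^k$, $z=Z^{k-1}$, $\alpha=\alpha_k$, $F=v+\theta$ and $y^+=\Pi(y+\alpha F(z^+))$. Put
$$a=\|y-z^+\|,\qquad d=\|y-z\|,\qquad d_+=\|y^+-z^+\|,$$
so that $\delta_k=a+d$.

*Part 1.* Let $\theta'=\theta+v(z)-v(z^+)+(y-z^+)/\alpha$. Then $z^+=\Pi(z^++\alpha(v(z^+)+\theta'))$, and $\|\theta'-\theta\|\le\ell\delta_k+a/\alpha\le2\delta_k/\alpha$.

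*Part 2.* The projection inequalities are
$$\langle y+\alpha F(z^+)-y^+,x-y^+\rangle\le0,\qquad \langle y+\alpha F(z)-z^+,y^+-z^+\rangle\le0 .$$
Monotonicity and $x\in S(\theta)$ give $\langle F(z^+),z^+-x\rangle\le0$. Combining the three inequalities,
$$\|y^+-x\|^2\le\|y-x\|^2-a^2-d_+^2+2\alpha\langle F(z^+)-F(z),y^+-z^+\rangle .$$
The last term is at most $(a+d)d_+/10\le(a^2+d^2)/20+d_+^2/10$. Therefore
$$\|y^+-x\|^2+\tfrac12d_+^2\le E_{k-1}(x)^2-\tfrac9{20}(a^2+d^2)\le E_{k-1}(x)^2-\delta_k^2/5 .$$

Since $\Pi$ is nonexpansive and $\alpha\le1$,
$$\|Z^k-z^+\|\le e_{k-1}(\theta),\qquad \|Y^{k+1}-y^+\|\le e_k(\theta)+e_{k-1}(\theta).$$
Replacing $(y^+,z^+)$ by $(Y^{k+1},Z^k)$ changes the energy by at most $2\|Y^{k+1}-y^+\|+\|Z^k-z^+\|$. This proves part 2.

*Part 3.* By part 1 and (2),
$$E_{k-1}(\phi(\theta))\le\delta_k+\|z^+-\phi(\theta)\|\le(1+2\kappa)\delta_k/\alpha .$$
Insert this in part 2 and use $\sqrt{1-s}\le1-s/2$. ∎

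### B. Proof of Theorem 1

Let $t_k$ be the last round of block $k$, and put $\tau_k=t_k^{H-1}$. For $a\ge0$ and $b>0$ we have $\sum_{j\le k}j^ae^{b\sqrt j}\asymp k^{a+1/2}e^{b\sqrt k}$. Hence
$$M_k\asymp t_k\asymp k^{5/2}n_k,\quad t_k-M_k\asymp t_k/k,\quad t_k-t_{k-1}\asymp k^{-1/2}t_k,\quad k(t)\asymp\log^2t.\tag{4}$$
In particular, $\tau_{k-1}/\tau_k\le1+Ck^{-1/2}$ and $\tau_k\le e^{-(1-H)\sqrt k}$.

The joint action is constant on each steady or probing window. The windows are deterministic intervals, and the first $k$ blocks contain at most $3k^2$ of them. Summing over these windows, define
$$\nu_k=\frac1{n_k}\sum_I\Big(\Big\|\sum_{t\in I}\xi^t\Big\|+B_I\Big).$$
Assumption 1 and (4) give
$$\|\nu_k\|_q\le Ck^5\tau_k,\qquad \|g^k-v(Z^k)\|\le C\nu_k,\qquad \|\bar\xi^{t_k}\|\le\nu_k.\tag{5}$$

**Step 1: almost sure convergence.** By clipping and (5), $e_k(0)\le C(\nu_k+\epsilon_k)$. This has summable expectation, so $\sum_ke_k(0)<\infty$ almost surely. Fix such a path.

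Apply part 2 of Lemma 1 with $\theta=0$. It shows that $E_k(x)$ converges for every $x\in S(0)$. Squaring it and using the boundedness of $E_k$ gives $\sum_k\delta_k^2<\infty$.

Since $\sum_k\alpha_k^2=\infty$, there is a subsequence along which $\delta_k/\alpha_k\to0$ and the points $z^+$ converge to some $x$. By part 1 of the lemma, $x\in S(0)$. Along this subsequence,
$$E_{k-1}(x)\le\delta_k+\|z^+-x\|\to0 .$$
Thus $E_k(x)\to0$ along the whole sequence, and $Z^k\to x$. By (1), $X^t\to x$. This proves part 1.

From now on the game is regular, and $q'\in[1,q)$ is fixed. As $\mathcal X$ is bounded, we may decrease $\beta$ so that $\beta<1$ and $q'(1+\beta)\le q$. Then $\gamma=(1+\beta)(1-H)<1$.

**Step 2: the transport error.** Put
$$R_k=\Big(\frac1{M_k}\sum_{j\le k}m_j\|Z^j-x^*\|^{1+\beta}\Big)^{1/(1+\beta)} .$$
By Jensen's inequality, $\|\bar Z^k-x^*\|\le R_k$. Since $M_k\le km_k$, we have $\|Z^k-x^*\|\le kR_k$. Hence $\|\Delta^k\|\le2kR_k$, and (1) gives
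$$\|X^t-x^*\|\le Ck^3R_k\qquad\text{for every }t\text{ in block }k.\tag{6}$$

Let $I_j^0$ be the steady window of block $j$, and let $I_j^\pm$ be its two probing intervals, each of length $jn_j$. For a sequence $f^t$, define
$$L_k[f]=\frac1{M_k}\sum_{j\le k}\sum_{t\in I_j^0}f^t+\frac1{2k^2n_k}\Big(\sum_{t\in I_k^+}f^t-\sum_{t\in I_k^-}f^t\Big).$$
Then $T^k=L_k[\tilde v]$. The coefficients of $L_k$ are constant on windows and at most $1/n_k$ in size. Writing $L_k[\chi]$ for $L_k[\chi^t(X^t)]$, we get
$$\|L_k[\xi]\|+\|L_k[\chi]\|\le C\nu_k .$$

Let $\tilde\Delta_i=\Delta_i^k$ if player $i$ passes the test $h\le1/k$, and let $\tilde\Delta_i=0$ otherwise. Whichever windows are drawn,
$$\sum_{t\in I_k^+}X^t-\sum_{t\in I_k^-}X^t=2k^2n_k\tilde\Delta .$$
Let $\psi(x)=v(x)-v(x^*)-J(x-x^*)$. Applying $L_k$ to the affine part of $v$, we obtain
$$T^k=v(Z^k)+L_k[\xi]+L_k[\chi]+w_k,\qquad w_k=J(\tilde\Delta-\Delta^k)+L_k[\psi(X^t)]-\psi(Z^k).\tag{7}$$

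A player who fails the test has $|\Delta_i^k|>\varrho_ik^{-3}$, and therefore $|\Delta_i^k|\le Ck^{3\beta}|\Delta_i^k|^{1+\beta}$. Together with (R2), (5) and (6), this yields
$$\|w_k\|\le Ck^6R_k^{1+\beta},\qquad \|T^k-g^k\|\le C\big(\nu_k+k^6R_k^{1+\beta}\big).\tag{8}$$

**Step 3: the rate up to logarithms.** We use the inequality $\min\{\epsilon,s\}\le\epsilon^{\beta/(1+\beta)}s^{1/(1+\beta)}$. The sequence $\epsilon_k$ decays faster than any power of $k$. So (5) and (8) give, for all $k$ beyond a deterministic index,
$$e_k(0)\le C\nu_k+C\min\{\epsilon_k,k^6R_k^{1+\beta}\}\le C\nu_k+R_k/k.\tag{9}$$

Put $s_k=k^6\tau_k$ and $K_k=\max_{j\le k}\|E_j(x^*)\|_q/s_j$. We have
$$\sum_{j\le k}m_jt_j^{-\gamma}\le\sum_{t\le t_k}t^{-\gamma}\le Ct_k^{1-\gamma}.$$
Minkowski's inequality in $L^{q/(1+\beta)}$ therefore gives $\|R_k\|_q\le CK_ks_k$.

Now apply part 3 of Lemma 1 with $\theta=0$, together with (5) and (9). For large $k$,
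$$\frac{\|E_k(x^*)\|_q}{s_k}\le(1-ck^{-1/5})(1+Ck^{-1/2})K_k+\frac{C(1+K_k)}k\le\Big(1-\frac c2k^{-1/5}\Big)K_k+\frac Ck .$$
If $K_k>K_{k-1}$, the left side equals $K_k$, which forces $K_k\le Ck^{-4/5}$. Hence $K_k$ is bounded, and
$$\|R_k\|_q\le Ck^6\tau_k.\tag{10}$$

By (5), Markov's inequality and the Borel–Cantelli lemma, almost surely $\nu_k\le k^7\tau_k$ for all large $k$. Repeat the preceding argument along each such path, with $s_k=k^8\tau_k$ and without $L^q$ norms. It gives $R_k=O(k^8\tau_k)$ almost surely. Part 2 now follows from (4), (6) and (10).

**Step 4: the gradient of the empirical game.** Let $\theta_k$ be the projection of $\bar\xi^{t_k}$ onto the ball $\{\|\theta\|\le\rho\}$. We claim that
$$\|e_k(\theta_k)\|_{q'}+\|\bar\xi^{t_k}-\theta_k\|_{q'}\le Ck^{-1/4}\tau_k.\tag{11}$$
By (7),
$$e_k(\theta_k)\le\|V^k-T^k\|+\|w_k\|+\|\bar\xi^{t_k}-\theta_k\|+\|L_k[\chi]\|+\|L_k[\xi]-\bar\xi^{t_k}\|.\tag{12}$$

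Put $U_k=\nu_k+k^6R_k$. By (5), (10) and the choice of $\beta$,
$$\|U_k^{1+\beta}\|_{q'}\le\|U_k\|_q^{1+\beta}\le Ck^{24}\tau_k^{1+\beta}.$$
Projection onto a centered ball of radius $\epsilon$ moves a vector of length $s$ by at most $\epsilon^{-\beta}s^{1+\beta}$. Also, $R_k$ is bounded, so (8) gives $\|T^k-g^k\|\le CU_k$. Thus each of the first three terms of (12) is at most $C\epsilon_k^{-\beta}U_k^{1+\beta}$.

For the fourth term, (6) and the boundedness of $\mathcal X$ give $\|X^t-x^*\|\le CU_j^\beta$ in block $j$. Therefore
$$\|L_k[\chi]\|\le C\sum_{j\le k}\frac{n_j}{n_k}U_j^{1+\beta}.$$
Since $n_j\tau_j^{1+\beta}\le t_j^{1-\gamma}\le t_k\tau_k^{1+\beta}$, this has $L^{q'}$ norm at most $Ck^{28}\tau_k^{1+\beta}$.

The factor $(\tau_k/\epsilon_k)^\beta$ decays faster than any power of $k$. So the first four terms of (12) are $o(k^{-1/4}\tau_k)$ in $L^{q'}$.

For the last term, write
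$$L_k[\xi]-\bar\xi^{t_k}=\frac{t_k-M_k}{M_k}\,\bar\xi^{t_k}-\frac1{M_k}\sum_{j\le k}\ \sum_{t\in I_j^+\cup I_j^-}\xi^t+\frac1{2k^2n_k}\Big(\sum_{t\in I_k^+}\xi^t-\sum_{t\in I_k^-}\xi^t\Big).$$
By Assumption 1 and (4), its $L^q$ norm is at most
$$C\Big(\frac{\tau_k}k+\frac{k^{1/2}(kn_k)^H}{t_k}+\frac{(kn_k)^H}{k^2n_k}\Big)\le C\big(k^{-1}+k^{1/2-3H/2}\big)\tau_k\le Ck^{-1/4}\tau_k ,$$
where we used $H\ge1/2$. This proves (11).

**Step 5: tracking.** For $t_{k-1}\le t\le t_k$,
$$\bar\xi^{t_k}-\bar\xi^t=\frac1{t_k}\sum_{t<s\le t_k}\xi^s-\frac{t_k-t}{t_k}\,\bar\xi^t .$$
Hence, by (4),
$$\|\bar\xi^{t_k}-\bar\xi^t\|_q\le C\big(k^{-H/2}+k^{-1/2}\big)\tau_k\le Ck^{-1/4}\tau_k.\tag{13}$$

Put $F_k=E_k(\phi(\theta_k))$. Lemma 1 holds pathwise, so we may apply it with $\theta=\theta_k$. The maps $E_{k-1}$, $\phi$ and $e_{k-1}$ are Lipschitz, so
$$F_k\le(1-ck^{-1/5})F_{k-1}+C\|\theta_k-\theta_{k-1}\|+3\big(e_{k-1}(\theta_{k-1})+e_k(\theta_k)\big).$$
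Let $f_k=\|F_k\|_{q'}/(k^{-1/20}\tau_k)$. By (11) and (13), for large $k$,
$$f_k\le\Big(1-\frac c2k^{-1/5}\Big)f_{k-1}+Ck^{-1/5}.$$
Thus $f_k$ is bounded.

For $t$ in block $k$, inequality (2) gives
$$\|Z^k-\hat x^t\|\le2F_k+\kappa\|\bar\xi^t-\bar\xi^{t_k}\|+\kappa\|\bar\xi^{t_k}-\theta_k\| .$$
By (11) and (13), the $L^{q'}$ norm of the right side is $O(k^{-1/20}\tau_k)$.

Finally, $X^t\ne Z^k$ requires some player to have drawn the probing window containing $t$. This has probability at most $N/k$. Part 3 follows from (4). ∎

### C. Proof of Proposition 1

Drop the index $i$ from the player's variables. Let $\omega^k$ be the mean of $v_i(X^t)$ over the steady window of block $k$. Then $\mathbf E|V^k-\omega^k|\le\epsilon_k+\sigma m_k^{H-1}$, which is summable. So, almost surely, $V^k-\omega^k\to0$, the sequence $V^k$ is bounded, and $Z^k-Y^k\to0$.

Let $k$ be the number of blocks completed by time $t$. By (4), the probing rounds and the unfinished block comprise $o(t)$ rounds. By concavity, the regret against an action $x$ is at most
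$$\sum_{j\le k}m_j\,\omega^j\cdot(x-Z^j)+o(t)=\sum_{j\le k}m_j\,V^j\cdot(x-Y^j)+o(t),$$
uniformly in $x$. Nonexpansiveness of the projection gives
$$V^j\cdot(x-Y^j)\le\frac{|Y^j-x|^2-|Y^{j+1}-x|^2}{2\alpha_j}+\frac{\alpha_j}2|V^j|^2 .$$
Since $m_j/\alpha_j$ increases, the weighted sum is at most $Cm_k/\alpha_k+\sum_{j\le k}m_j\alpha_j|V^j|^2$. The first term is $O(k^{-2/5}t)$ by (4). The second is $o(t)$ because $\alpha_j\to0$. ∎

### D. Proof of Theorem 2

Here $x^*=0$, and $\hat x^t=(\bar\xi_1^t,\ \bar\xi_1^t+\bar\xi_2^t)$ with probability tending to one. Suppose, for a contradiction, that $t\,\mathbf E|X_1^t|^2$ is bounded.

Then $\sqrt t(X_1^t-\bar\xi_1^t)$ is bounded in $L^2$ and tends to zero in probability. It therefore tends to zero in $L^1$, and
$$\frac1t\sum_{s\le t}(X_1^s-\bar\xi_1^s)=o_P(t^{-1/2}).$$

Player 1's actions are functions of the seed and her past noise. Player 2's actions are functions of the seed and the past values of $O^s=X_1^s+\xi_2^s$. With $\bar O^t=t^{-1}\sum_{s\le t}O^s$, the hypothesis on $X_2^t$ and the last display give
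$$X_2^t-\bar O^t=D_t+o_P(t^{-1/2}),\tag{14}$$
where
$$D_t=\bar\xi_1^t-\frac1t\sum_{s\le t}\bar\xi_1^s=\frac1t\sum_{s\le t}\Big(1-\sum_{r=s}^t\frac1r\Big)\xi_1^s .$$

Take $t$ even. Let $\mathbf P$ be the joint law of the seed and $(\xi_1^s,O^s)_{s\le t}$. Let $\mathbf Q$ be the law obtained by setting $O^s=\xi_2^s$ for $s>t/2$. Conditioning on the seed and on $\xi_1$, we find
$$\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)=\frac12\sum_{t/2<s\le t}\mathbf E|X_1^s|^2\le C .$$

Fix $\varepsilon\in(0,1/4)$, and let $\mathcal A$ be the event $|X_2^t-\bar O^t-D_t|\le\varepsilon t^{-1/2}$. By (14), $\mathbf P(\mathcal A)\to1$.

Under $\mathbf Q$, the variables $(\xi_1^s)_{s>t/2}$ are independent of the collection formed by the seed, the earlier $\xi_1^s$ and all the $O^s$. Their coefficients in $D_t$ are at least $(1-\log2)/t>0.3/t$. Given that collection, $X_2^t-\bar O^t$ is fixed and $D_t$ is Gaussian with variance at least $0.045/t$. Hence $\mathbf Q(\mathcal A)\le4\varepsilon$.

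The data-processing inequality now gives
$$C\ge\mathbf P(\mathcal A)\log\frac1{4\varepsilon}-\log2 .$$
Letting $t\to\infty$ and then $\varepsilon\to0$ yields a contradiction. ∎
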